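# The Price of Early Stopping in the Multi-Way Number Partitioning Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The early stopping Huffman algorithm merges numbers until $k$ groups remain. Ahmadypour and Gohari proved that, for every $k$, it is within an explicit constant $g(\alpha)$ of the optimum of their $\alpha$-divergence objective function. We ask how much loss is forced on every deterministic merging rule that does not know $k$. We prove an explicit lower bound for every $\alpha>0$, and a matching upper bound for $1\le\alpha\le2$ and for all sufficiently large $\alpha$. The best approximation factor of such a rule is $\sqrt{9/8}$ for the geometric mean of the subset sums, and $2$ for the smallest subset sum. We also find all finite orders at which $g(\alpha)$ is the best guarantee of such a rule. They form an infinite sequence $2,\ 5.3\ldots,\ 7.7\ldots$.

## 1 Introduction

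Consider a list of $n$ positive numbers that is to be divided into $k$ groups of nearly equal weight, where the weight of a group is the sum of its numbers. Let $x$ be the vector of weights, $\bar x$ its mean, and $M_s(x)$ its power mean of exponent $s$. The *$\alpha$-divergence objective function* of [1] is the Rényi divergence $D_\alpha(u\|q)$, where $u$ is uniform and $q$ is $x$ normalized. With logarithms in base two, it equals
$$D_\alpha(x)=\log\frac{\bar x}{M_{1-\alpha}(x)}.$$
The order $\alpha=1$ gives the product objective (Nash welfare), and $\alpha=\infty$ gives the Max-Min objective. The *loss* of a partition is its divergence minus the smallest divergence attainable with the same number of groups.

A *Huffman step* merges two lightest groups. Cicalese, Gargano and Vaccaro [2] showed that $n-k$ such steps give a partition whose entropy is within $0.0861$ bits of the maximum. Sason [3] extended this to Rényi entropies. Ahmadypour and Gohari [1] proved that, for every $\alpha>0$, the loss of the same partition is at most
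$$g(\alpha)=\log\frac{\alpha-1}{2^\alpha-2}-\frac{\alpha}{\alpha-1}\log\frac{\alpha}{2^\alpha-1}.$$
Throughout, values at $\alpha=1$ are defined by continuity.

### 1.1 Early stopping algorithms

When $k$ is known, the product and Max-Min objectives have polynomial-time approximation schemes [4], [5]. The Huffman algorithm is distinguished by using $k$ only to decide when to stop. We study how far its guarantee can be improved while keeping this property.

A *hierarchy* is a sequence of partitions that starts from singletons and merges two groups at each step. Let $\pi(\alpha)$ be the least number such that every list has a hierarchy in which every partition has loss at most $\pi(\alpha)$. No bound on running time is imposed. By [1], $\pi(\alpha)\le g(\alpha)$.

In clustering, the analogous quantity is called the price of hierarchy. Arutyunova and Röglin [6] determined it for the radius and diameter objectives. For a divisible mass, de Bruijn and Erdős [7] showed that the optimal Max-Min factor is $\ln4$. Stein and Zhong [8] study makespan when jobs are bundled once, before the number of machines is known. Our smallest example is a conflict between two values of $k$ of the kind that arises there. For known $k$, Barman, Krishnamurthy and Vaish [9] obtain the Nash welfare factor $2^{g(1)}\approx1.061$ from a fairness property, and their nearly tight example for that property has ratio $\sqrt{9/8}$. We know of no earlier lower bound on $\pi(\alpha)$ for finite $\alpha$, and of no upper bound below $g(\alpha)$.

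### 1.2 New bounds for early stopping algorithms

A vector with entries in $\{1,2\}$ and mean $\mu$ has divergence
$$G_\alpha(\mu)=\log\mu+\frac1{\alpha-1}\log\left(2-\mu+(\mu-1)2^{1-\alpha}\right),$$
and $g(\alpha)=\max_{1\le\mu\le2}G_\alpha(\mu)$. Our lower bound keeps only the vectors $(1,2,\dots,2)$:
$$\gamma(\alpha)=\max_{j=2,3,\dots}G_\alpha(2-1/j).$$

We prove that $\pi(\alpha)\ge\gamma(\alpha)$ for all $\alpha>0$, with equality for $1\le\alpha\le2$ and for all sufficiently large $\alpha$. For instance, the guarantee $g(1)=0.08607\ldots$ can be lowered to $\frac12\log\frac98=0.08496\ldots$ and no further. For every finite $\alpha$, we decide whether $g(\alpha)$ can be lowered at all.

Section 2 collects facts about the divergence. Section 3 constructs the hard lists. Section 4 proves the upper bounds by repairing the Huffman hierarchy.

## 2 Preliminaries

Write $\sigma=\alpha-1$ and $\varphi(x)=(1-x^{-\sigma})/\sigma$, with $\varphi=\ln$ for $\sigma=0$. This function is increasing and strictly concave, and the average of the $\varphi(x_i)$ is $\varphi(M_{1-\alpha}(x))$.

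Differentiation shows that $G_\alpha$ increases strictly up to the point
$$\mu_\alpha=2-\frac1\alpha\left(2-\frac{\sigma}{2^\sigma-1}\right)=\frac{\int_1^2x^{\alpha-1}\,dx}{\int_1^2x^{\alpha-2}\,dx},\tag{1}$$
where it equals $g(\alpha)$, and decreases strictly afterwards. The last expression increases strictly with $\alpha$, from $2\ln2>1.38$ to $2$.

**Definition 1.** For an integer $j\ge2$, let $\alpha_j$ be the solution of $\mu_\alpha=2-1/j$. Thus $\alpha_2=2$, $\alpha_3\approx5.3$ and $\alpha_4\approx7.7$.

Note that $\gamma(\alpha_j)=g(\alpha_j)$, and that $\gamma(\alpha)=G_\alpha(3/2)$ for $\alpha\le2$.

**Lemma 2.** *For $x\in[1,2]^k$ we have $D_\alpha(x)\le G_\alpha(\bar x)$. If $D_\alpha(x)>T$, then $G_\alpha(2-a/k)>T$ for some integer $0\le a\le k$.*

*Proof.* For the first claim, bound $\varphi$ below by its chord. For the second, the function $\bar x-2^TM_{1-\alpha}(x)$ is convex, so it is maximized at a vertex of the cube. ∎

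The next lemma is an instance of the classical sign-change argument [10].

**Lemma 3.** *Let $Y$ and $Z$ be positive random variables of mean one, where $Y$ takes finitely many values and $Z$ takes two. Let $f_s''(t)=t^{s-2}$. Then the real numbers $s$ with $\mathbb Ef_s(Y)\le\mathbb Ef_s(Z)$ form an interval.*

For $s=1-\alpha$ this inequality compares $\alpha$-divergences, and for $s=2$ it compares variances.

*Proof.* The difference of the two sides is $\int_0^\infty H(t)t^{s-2}dt$, where $H(t)=\mathbb E(Y-t)_+-\mathbb E(Z-t)_+$. The function $H$ is convex between the two values of $Z$ and nonnegative elsewhere. So $\{H<0\}$ is an interval $(a,b)$. If it is empty, the claim is immediate.

Otherwise, let $s_0<s<s_1$, and choose $A,B$ so that $At^{s_0}+Bt^{s_1}=t^s$ at $t=a,b$. By concavity of $z\mapsto z^{(s-s_0)/(s_1-s_0)}$, we have $A,B>0$ and $H(t)t^s\le H(t)(At^{s_0}+Bt^{s_1})$ for all $t>0$. Divide by $t^2$ and integrate. ∎

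## 3 The Lower Bound

We begin with the list $(\frac12,\frac12,1,1)$. It can be divided perfectly into three groups and into two groups. The perfect three-way partition, however, can only be continued to $(1,2)$. Our construction repeats this conflict over many scales. At each scale there are so few light groups that leaving even one of them unmerged is too costly.

**Theorem 4.** *For every $\alpha>0$ we have $\pi(\alpha)\ge\gamma(\alpha)$. Moreover, $\pi(\infty)=1$. For the entropic objective function, some list forces every hierarchy to lose at least $\frac53-\log3=0.0817\ldots$ bits.*

The proof needs one inequality.

**Lemma 5.** *Let $j$ be the smallest maximizer in the definition of $\gamma(\alpha)$. If $j\ge3$, then $2^\sigma\ge j+1$ and*
$$\frac{2^\sigma+2j-3}{2j-1}\ge2^{\sigma\gamma(\alpha)}.$$

*Proof of Lemma 5.* The displayed inequality is equivalent to
$$2^\sigma+2j-3\ge2\left(1-\tfrac1{2j}\right)^\alpha(2^\sigma+j-1).\tag{2}$$

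Let $j=3$. We have $G_\alpha(5/3)\le G_\alpha(3/2)$ for $\alpha\le2$, and also for $\alpha=3$, where it amounts to $25/18\le45/32$. Lemma 3 therefore gives $\alpha>3$, so $2^\sigma>4$. Now (2) reads
$$2^\sigma-(5/3)^{\sigma+1}+3\ge4(5/6)^{\sigma+1}.$$
This holds at $\sigma=2$. For $\sigma\ge2$ the left side increases and the right side decreases.

Let $j\ge4$. By unimodality, $\mu_\alpha>2-1/(j-1)\ge5/3>\mu_5$. Hence $\sigma>4$, and (1) gives $\alpha>\frac{26}{15}(j-1)$. This implies $\sigma>j$ and
$$\alpha\ln\frac{2j}{2j-1}\ge\frac{2\alpha}{4j-1}>\frac{52}{75}>\ln2.$$
Both claims follow, since $2j-3\ge j-1$. ∎

*Proof of Theorem 4.* Fix $j\ge2$. Put $N_0=2j-1$ and $N_{i+1}=2(N_i\bmod j)$. Let $L$ be the first index with $N_L=j$. If there is none, take $L$ arbitrarily large. The list consists of $j\lfloor N_i/j\rfloor$ copies of $2^{-i}$ for each $i<L$, and $N_L$ copies of $2^{-L}$. For $j=2$ this is the list above. For $j=4$ it has four copies each of $1,\frac12,\frac14$.

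Say that a partition has *type $i$* if the numbers larger than $2^{-i}$ are singletons and the others form $N_i$ groups of weight $2^{-i}$. Every hierarchy starts at type $L$. From type $i+1$, consider the next $N_{i+1}/2$ merges. Either they pair the lightest groups with each other, which gives type $i$, or a group of weight $2^{-i-1}$ survives. Call the second outcome a *deviation*.

Suppose first that the hierarchy never deviates. It then reaches $2j-1$ groups of weight one. Its $j$-way partition has integer weights, so it majorizes $(2,\dots,2,1)$ and has divergence at least $G_\alpha(2-1/j)$. On the other hand, the copies of each number $2^{-i}$ with $i<L$ can be shared equally among $j$ groups. The optimal divergence is therefore zero if $N_L=j$, and otherwise tends to zero as $L\to\infty$.

Choose $j$ as the smallest maximizer in $\gamma(\alpha)$. It remains to show that a deviation costs at least $\gamma(\alpha)$.

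If $j=2$, a deviation gives $(\frac12,1,\frac32)$ or $(\frac12,\frac12,2)$ in place of $(1,1,1)$. The second vector majorizes the first. The lower and upper halves of the distribution of the first have means $\frac23$ and $\frac43$. By Jensen's inequality, the loss is at least $G_\alpha(3/2)$. The same argument applies to entropy and gives $1-H(\frac13,\frac23)=\frac53-\log3$.

If $j\ge3$, rescale so that $2^{-i}=1$. Let $S$ and $S_0$ be the sums of the $(-\sigma)$-th powers of the weights in the deviating partition and in the type $i$ partition. For $i=0$ we have $S_0=2j-1$. For $i\ge1$, Lemma 5 gives
$$S_0\le2j-2+\frac{j}{2^\sigma-1}\le2j-1.$$

Let $\ell$ be the affine function that agrees with $x^{-\sigma}$ at $1$ and $\frac32$, and put $h(x)=x^{-\sigma}-\ell(x)$. The sum of $\ell$ over the groups is the same in both partitions, and all weights are multiples of $\frac12$. The function $h(x)\mathbf 1_{x\ge3/2}$ is convex and vanishes at zero, so it is superadditive. Its sum over the deviating partition is thus at least its sum over the numbers larger than one. The surviving light group contributes a further $h(\frac12)$. Hence
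$$S-S_0\ge h(\tfrac12)=2^\sigma-2+(2/3)^\sigma>2^\sigma-2.$$
By Lemma 5, the loss is at least $\frac1\sigma\log(S/S_0)\ge\gamma(\alpha)$.

For $\alpha=\infty$, let $j$ be a power of two. A deviation costs at least one bit, and a hierarchy with no deviation loses at least $\log(2-1/j)$. So $\pi(\infty)\ge1$. The reverse inequality follows from the Huffman guarantee, because $g(\alpha)\to1$. ∎

## 4 Repairing the Huffman Hierarchy

We first illustrate the repair. Huffman steps take the weights $(\frac12,\frac12,1,1,1,1,1,1)$ to seven ones and later to $(1,1,1,2,2)$. For $\alpha=1$, the last vector has divergence $0.0854\ldots>\gamma(1)$. If each half is instead attached to a one, we arrive at $(1,1,\frac32,\frac32,2)$, which is much better balanced. We must show that such a move is available when needed, that it is harmless while in progress, and that successive repairs do not interfere.

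**Theorem 6.** *We have $\pi(\alpha)=\gamma(\alpha)$ for $1\le\alpha\le2$ and for all sufficiently large $\alpha$. For every list, a single hierarchy has loss at most $\gamma(\alpha)$ for all $k$ and all $\alpha\in[1,2]$. For rational lists it can be found in polynomial time.*

**Theorem 7.** *For $0<\alpha<\infty$, we have $\pi(\alpha)=g(\alpha)$ if and only if $\alpha=\alpha_j$ for some $j\ge2$.*

### 4.1 Cores and pieces

Fix a set of orders and a target $T(\alpha)>0$ for each of them, and write $R=2^{T(\alpha)}$. A vector is *balanced* if $D_\alpha\le T(\alpha)$ for all these orders. A partition is *good* if its loss is at most $T(\alpha)$ for all of them.

**Lemma 8.** *Let a partition consist of $k$ groups with weights $x_1,\dots,x_k$ and mean $\mu$, together with some singletons of weight at least $\mu$. Let $\ell$ be the tangent to $\varphi$ at $\mu$, and put $\psi=(\ell-\varphi)\mathbf 1_{[\mu,\infty)}$. The partition is good in each of the following cases.*

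1. *The vector $x$ is balanced.*
2. *The $k$ groups contain at least $k+l$ numbers of size at least $v$, where $l\ge0$ and $v\le\mu$, and for each order*
$$k\varphi(\mu)-l\psi(2v)\le\sum_i\varphi(Rx_i).\tag{3}$$

*Proof.* Let $q$ be the full weight vector, and $q^*$ that of any partition with as many groups. We need $\sum\varphi(q_i^*)\le\sum\varphi(Rq_i)$.

We have $\varphi\le\ell-\psi$, and $\psi$ is convex with $\psi(0)=0$. Superadditivity of $\psi$ gives
$$\sum_i\varphi(q_i^*)\le k\varphi(\mu)+\sum_p\varphi(p),$$
where $p$ runs over the additional singletons. This settles the first case.

In the second case, convexity gives $\psi(y+y')\ge\psi(y)+\psi(y')+\psi(2v)$ for $y,y'\ge v$. The numbers of size at least $v$ outnumber the groups by at least $l$. So the bound above improves by $l\psi(2v)$. ∎

A group is *composite* if it is not a singleton. Its two *parts* are the groups that were merged to create it. Let $t(P)$ be the lightest weight in a partition $P$.

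To form the *core* of $P$, repeatedly remove a singleton that is heavier than the mean of the groups still present. The removed singletons are called *outside*. From now on, $k$ and $\mu$ denote the size and mean of the core. Outside singletons weigh more than $\mu$, and singletons in the core weigh at most $\mu$. If no composite group exceeds $2t(P)$, then all core weights lie in $[t(P),2t(P)]$.

Call $P$ *regular* if the parts of each of its composite groups weigh at most $t(P)$. Scale a regular partition so that $t(P)=1$, and split each composite core group heavier than $1.1$ into its parts. These parts and the unsplit core groups are the *pieces*. A piece is *central* if its weight is in $[0.95,1.1]$, and a *stray* otherwise.

Put $w(x)=(x-1)(2-x)$. Our first condition on the targets is the following.

**(A)** There is $0<\eta\le1/250$ such that every unbalanced $x\in[1,2]^k$ satisfies
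$$k\ge5,\qquad\bar x>1.38,\qquad w(\bar x)\ge25\eta,\qquad\sum_iw(x_i)<\eta k.$$

**Lemma 9.** *Assume (A). Consider a regular partition with an unbalanced core, and put $\theta=\eta/w(\mu)$. Then:*

1. *There are more than $1.29k$ central pieces, and more than $0.6k$ pieces in $[0.95,1]$.*
2. *The number $\nu$ of strays is at most $\min\{0.089k,\,6\theta k\}$.*
3. *The weights $y$ of the central pieces satisfy $\sum|y-1|\le2\eta k$.*

*Proof.* Let $\kappa=\max\{200/9,\,2/w(\mu)\}$, so that $\kappa\eta\le\min\{4/45,\,6\theta\}$. A core group of weight $x$ yields at most $\kappa w(x)$ strays and at least $x-\kappa w(x)$ central pieces. There are four cases:

- If $x\le1.1$, it is one central piece, and $\kappa w(x)\ge x-1$.
- If $1.1<x<1.9$, or if it is a singleton with $1.1<x\le\mu$, then $\kappa w(x)\ge2$.
- If it is composite with $1.9\le x<1.95$, its heavier part is central, and $\kappa w(x)\ge1$.
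- If it is composite with $x\ge1.95$, both parts lie in $[0.95,1]$.

The indicator of the last case is at least $x-1-0.9\kappa w(x)$, so that case occurs more than $0.3k$ times. In every case, the central pieces of the group contribute at most $2w(x)$ to $\sum|y-1|$. Summing over the core proves the claims. ∎

Call a regular partition *critical* if its core is unbalanced and more than $k/5$ of its central pieces are composite. Our second condition is:

**(B)** Every regular partition that is not critical is good.

By Lemmas 8 and 9, (B) needs checking only when the core is unbalanced and at least $1.09k$ central pieces are singletons.

### 4.2 The repair

After a Huffman step that merges weights $a\le b$, every group weighs at least $b$. Thus, in a run of Huffman steps, the weights consumed and the weights created are both nondecreasing. Also, a group survives as long as the lightest weight is below its own.

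We maintain a hierarchy, a marked partition $P^\circ$ in it, and a number $\tau$, with three properties:

- All steps after $P^\circ$ are Huffman steps.
- Every composite group of $P^\circ$ weighs less than $0.95\tau$.
- All partitions up to and including $P^\circ$, and all partitions with $t\le\tau$, are good.

Initially we take the Huffman hierarchy, mark the singleton partition, and let $\tau$ be half the smallest number.

Every partition after $P^\circ$ with $t>\tau$ is regular, because its composite groups were created after $P^\circ$. If none is critical, then (B) shows that the whole hierarchy is good. Otherwise, let $P$ be the first such critical partition, so that all earlier partitions are good. Scale so that $t(P)=1$, and put
$$r=\lceil7\eta k\rceil.$$
Then $r\le k/5$, and $r\le k/17$ whenever $r\ge2$.

Let $Q'$ be the partition just after the last step that creates a weight of at most $1.1$. The groups created between $Q'$ and $P$ all survive to $P$. So $Q'$ consists of the pieces and the outside singletons.

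There are at least $r+1$ composite central pieces. All were created after $P^\circ$, since $\tau<1$. Hence the last $r+1$ steps before $Q'$ are Huffman steps creating weights in $[0.95,1.1]$. Let $Q$ be the partition just after the first of these steps, and let $p$ be the weight it creates.

Every group of $Q$ weighs at least $p/2$, and every composite group of $Q$ weighs at most $1.1$. All but at most $r$ of the composite central pieces weigh at most $p$, which leaves at least $k/10$ of them. So $p\ge1-20\eta$ by Lemma 9, and
$$t(Q)\ge\max\{0.475,\ \tfrac12-10\eta\}.\tag{4}$$
The $r$ steps from $Q$ to $Q'$ therefore consume $2r$ groups of $Q$ with weights in $[0.475,0.625]$. We call them *halves*.

**Algorithm 1 (one repair).**

1. Keep the hierarchy up to $Q$.
2. Merge the halves, lightest first, with $2r$ distinct pieces of weight in $[0.95,1]$. These are available in $Q$ because $0.6k\ge3r$. The resulting *mixed groups* have weights in $[1.425,1.625]$.
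3. Mark the partition reached, set $\tau=1.72$, and finish with Huffman steps.

The number $c$ of central pieces left in the new marked partition satisfies
$$c\ge\max\{4,\ 1.29k-3r\}.$$
Any two groups of $Q'$ together weigh more than $1.1$. So the new Huffman steps first pair the strays lighter than $0.95$, and then pair the central pieces. At most two of these $c$ central pieces get a partner that is not central.

Consider a partition after $Q$ with $t<0.95$, and delete the outside singletons of $P$. We call the remaining weights a *transitional vector*. It has at least $c$ central pieces and between $2r$ and $2r+\nu$ other entries. The latter are halves, mixed groups, strays, or unions of two strays lighter than $0.95$. If $r=1$ and $\nu=0$, the only transitional vector is the one just after $Q$. Our last condition is:

**(C)** Every transitional vector is balanced.

**Lemma 10.** *If (A), (B) and (C) hold, then every list has a hierarchy of good partitions.*

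*Proof.* Each repair multiplies $\tau$ by more than $1.72$. So the process ends, provided that a repair preserves the three properties. The first is clear, and the second holds since $1.625<0.95\cdot1.72$. For the third, take a partition after $Q$ with lightest weight $t\le1.72$. There are three cases.

*Case 1: $t<0.95$.* The transitional vector has at least $c+2r\ge k$ entries, so its mean is at most $\mu$. Condition (C) and Lemma 8 apply.

*Case 2: $0.95\le t\le1.2$.* No composite group exceeds $2t$. Suppose that the new core, divided by $t$, is unbalanced, and let $\mu'$ be its mean.

The new core has at most $2k$ groups coming from the old core. These include the $2r$ mixed groups, whose scaled weights lie in $[1.1875,1.72]$, where $w>0.15$. Its other members are outside singletons of $P$. Their scaled weights lie in $(1.15,\mu']$, where $w>\eta$ by (A). Summing over the new core gives
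$$\sum(w-\eta)\ge0.3r-2\eta k>0,$$
contrary to (A). So the core is balanced, and the partition is good.

*Case 3: $1.2<t\le1.72$.* The partition is regular. By (B), it suffices to show that it is not critical. Suppose that it is, with core size $k'$.

Let $N\ge(c-2)/2$ be the number of groups formed from two old central pieces. Then $N\ge k/5$. This follows from $c\ge4$ if $k=5$, and from $c\ge1.29k-3r$ otherwise. These groups weigh between $1.9$ and $2.2$, so they are still present. Their scaled weights lie in $(1.1,1.9)$, where $w>0.09$. Thus (A) gives
$$k'>0.09N/\eta\ge22.5N.$$

On the other hand, each new composite central piece has unscaled weight in $(1.14,1.9)$. It is therefore a union of at least two groups of $Q$. It contains no outside singleton of $P$, since such a singleton exceeds $1.38$ and is merged only with a group of weight at least $0.95$. So the number of these pieces is at most
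$$\tfrac12(c+4r+\nu)\le N+1+2r+0.045k\le4.225N.$$
Criticality gives $k'<5\cdot4.225N<22N$, a contradiction. ∎

### 4.3 Orders between one and two

*Proof of Theorem 6 for $1\le\alpha\le2$.* Take all these orders at once, with $T(\alpha)=G_\alpha(3/2)$. By Lemma 3, balance need only be tested at $\alpha=1$ and $\alpha=2$. We verify the three conditions.

*Condition (A).* A vector in $[1,2]^k$ always passes the test at $\alpha=2$, by Lemma 2. Since $G_1(x)=\log x-(x-1)$, an unbalanced vector with mean $\mu$ satisfies
$$G_1(\mu)-\frac1k\sum_iG_1(x_i)=D_1(x)>G_1(3/2).$$
As $G_1(1.38)<G_1(3/2)$, we get $1.38<\mu<1.5$. No fraction with denominator at most four lies in this interval, so $k\ge5$ by Lemma 2.

The ratio $G_1(x)/w(x)$ is the second divided difference of $-\log$ at $1,x,2$. It decreases in $x$ to $1-1/(2\ln2)>0.278$. Since $g(1)-\gamma(1)<0.00111$, condition (A) holds with $\eta=1/250$.

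*Condition (B).* Apply Lemma 8 with $v=0.95$ and $l\ge0.09k$. Let $C$ be the chord of $x\mapsto\varphi(Rx)$ on $[1,2]$, so that $\sum\varphi(Rx_i)\ge kC(\mu)$. The distributions on $\{1,2\}$ with means $1.38$ and $1.5$ are balanced, so $\varphi\le C$ at these two points. Since $|\varphi''(x)|=\alpha x^{-\alpha-1}$,
$$\varphi(\mu)-C(\mu)\le\frac\alpha2\,1.38^{-\alpha-1}(0.06)^2,\qquad\psi(1.9)\ge\frac\alpha2\,1.9^{-\alpha-1}(0.4)^2.$$
The ratio of these bounds is at most $(1.9/1.38)^3(0.15)^2<0.06$. This proves (3).

*Condition (C).* Define
$$\chi(y)=\max\left\{17(y-1-\ln y),\ \tfrac{33}4\left(y+y^{-1}-2\right)\right\}.$$
A vector is balanced if $\sum(1-\chi(y_i))\ge0$. Indeed, for a uniformly chosen entry $Y$ we then have
$$\ln\mathbb EY-\mathbb E\ln Y\le\tfrac1{17}<\tfrac12\ln\tfrac98,\qquad\mathbb EY\cdot\mathbb EY^{-1}\le\left(\tfrac{35}{33}\right)^2<\tfrac98.$$

Central pieces have $\chi<0.08$. The other entries of a transitional vector lie in $[0.475,1.9]$, where $\chi<4.8$. Hence
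$$\sum(1-\chi)\ge0.92c-3.8(2r+\nu)\ge0.84k-10.4r.$$
This is positive whenever $k\ge13$, because then $k\ge13r$. For $k=12$ we have $r=1$, $\nu\le1$ and $c\ge13$, so the middle expression is positive.

For $k\le11$ we have $r=1$ and $\nu=0$. Let $a\le b$ be the halves, so that $a\le0.55$. The vector consists of at least five central pieces, the half $b$, and a mixed group of weight at most $1+a$. If $b<\frac12$, the last two entries have total $\chi$ at most $\chi(0.475)+\chi(1.5)<6.5$. Otherwise their total is at most $\chi(0.5)+\chi(1.55)<6.5$. Thus $\sum(1-\chi)\ge4.6+2-6.5>0$.

Lemma 10 and Theorem 4 now give $\pi(\alpha)=\gamma(\alpha)$. For rational input, both balance tests are exact rational comparisons. The number of repairs is logarithmic in the ratio of the total weight to the smallest number. So the construction takes polynomial time. ∎

### 4.4 The remaining orders

We now take a single order and a target $T=g(\alpha)-\varepsilon$. Both proofs below use the same test for (B).

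Assume (A) and $\theta\le1/200$, and put $v=1-(2-\mu)/4$. By Lemma 9, at most $8\theta k\le0.04k$ central pieces are lighter than $v$. So Lemma 8 applies with $l\ge0.05k$. Lemma 2 gives $\sum\varphi(Rx_i)\ge k\varphi(2^{-\varepsilon}\mu)$. After scaling by $\mu$, inequality (3) follows from
$$-\varphi(2^{-\varepsilon})\le0.05\,\bigl(z-\varphi(1+z)\bigr),\qquad z=\frac{2-\mu}{2\mu}.\tag{5}$$

*Proof of Theorem 6 for large $\alpha$.* Take $T=\gamma(\alpha)$, and choose $j$ with $\mu_\alpha\in J=[2-\frac1j,\,2-\frac1{j+1}]$. By (1), $j=\alpha/2+O(1)$. The interval $J$ has length $O(\alpha^{-2})$, and $|G_\alpha''|=O(\alpha)$ on it. Hence
$$\varepsilon=O(\alpha^{-3}),\qquad2^{\sigma T}=\left(\tfrac2e+o(1)\right)\frac{2^\sigma}\alpha.\tag{6}$$

Let $x\in[1,2]^k$ be unbalanced. By Lemma 2, its mean $\mu$ lies in $J$, and $\frac1{j+1}<\frac ak<\frac1j$ for some integer $a$. This forces $a\ge2$ and $k>2j$.

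Let $C$ now denote the chord of $x^{-\sigma}$ on $[1,2]$. Since $D_\alpha(x)>G_\alpha(\mu)-\varepsilon$,
$$\frac1k\sum_i\left(C(x_i)-x_i^{-\sigma}\right)<(1-2^{-\sigma\varepsilon})\,C(\mu)=O(\alpha^{-3}).$$
The divided difference $(C(x)-x^{-\sigma})/w(x)$ decreases in $x$ to $1-2^{-\sigma}-\sigma2^{-\sigma-1}=1-o(1)$. Also $w(\mu)\sim2/\alpha$. Thus (A) holds with $\eta$ a constant multiple of $\alpha^{-3}$, and $\theta=O(\alpha^{-2})$.

In (5) we have $z\sim1/(2\alpha)$. The left side is $O(\alpha^{-3})$ and the right side is of order $1/\alpha$. This proves (B).

For (C), let $y$ be a transitional vector. By (4), every entry satisfies $y_i^{-\sigma}\le(1+o(1))2^\sigma$. Central pieces satisfy $y_i^{-\sigma}\le0.95^{-\sigma}$.

If $r\ge2$ or $\nu\ge1$, then $2r+\nu=O(\theta k)$. Lemma 9 gives $\bar y=1+O(\alpha^{-2})$, and so $2^{\sigma D_\alpha(y)}=O(2^\sigma\alpha^{-2})$.

If $r=1$ and $\nu=0$, then $y$ has as many entries as there are pieces, and all pieces are central. By Lemma 9, $\bar y=1+O(\eta)$, and the number of entries is at least $(\mu-2\eta)k\ge(2-o(1))\alpha$. Only one entry is below $0.95$. Therefore
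$$2^{\sigma D_\alpha(y)}\le\left(\tfrac12+o(1)\right)\frac{2^\sigma}\alpha.$$

Since $\frac12<\frac2e$, comparison with (6) proves (C) in both cases. Lemma 10 and Theorem 4 complete the proof. ∎

*Proof of Theorem 7.* If $\alpha=\alpha_j$, then $\gamma(\alpha)=g(\alpha)$ and Theorem 4 applies. Fix any other $\alpha$. We verify the three conditions for small $\varepsilon>0$.

Among probability distributions on $[1,2]$, the divergence has a unique maximizer. It is supported on $\{1,2\}$ and has mean $\mu_\alpha$. By compactness, unbalanced vectors satisfy $\mu\to\mu_\alpha$ and $\frac1k\sum w(x_i)\to0$, uniformly as $\varepsilon\to0$. The only fractions in $(1.38,2)$ with denominator at most four are $\frac32,\frac53,\frac74$, and none equals $\mu_\alpha$. So $k\ge5$ by Lemma 2, and (A) holds with $\eta,\theta\to0$. Then (5) holds too, which gives (B).

Suppose that (C) fails along a sequence $\varepsilon\to0$. If $k\to\infty$ along a subsequence, then $(2r+\nu)/k\to0$. By Lemma 9 and (4), the divergence of the transitional vector then tends to zero, which is impossible.

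We may therefore take $k$ constant, so that eventually $r=1$ and $\nu=0$. Along a subsequence, the core tends to a vector with $a$ ones and $k-a$ twos, where $a/k=2-\mu_\alpha$. Here $a\ge2$, because $\alpha\ne\alpha_k$. By (4), the transitional vector tends to
$$V_m=(\tfrac12,\tfrac32,1,\dots,1),\qquad\text{of length }m=2k-a=\mu_\alpha k.$$
It suffices to show that $D_\alpha(V_m)<g(\alpha)$.

Lemma 9 gives $m\ge7$. If $\alpha>3$, then $\mu_\alpha>\frac32$, so $m\ge8$. By (1), $a/k<2/\alpha$, and hence $m>a\sigma\ge2\sigma$ for $\sigma>0$. In particular, $m\ge9$ for $\alpha>5$.

For $\alpha\le6$, compare $V_m$ with $Z=(\frac35,\frac65,\frac65)$. The variance of $V_m$ is at most $\frac1{14}$, while that of $Z$ is $\frac2{25}$. The averages of the $(1-\alpha)$-th powers are as follows.

| $m$ | $\alpha$ | $V_m$ | $Z$ |
|---|---|---|---|
| 7 | 3 | 1.349… | 1.388… |
| 8 | 5 | 2.774… | 2.893… |
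| 9 | 6 | 4.347… | 4.554… |

Since $D_\alpha(V_m)$ decreases in $m$, Lemma 3 gives $D_\alpha(V_m)\le G_\alpha(5/3)<g(\alpha)$.

For $\alpha>6$, put $X=(2^\sigma-1)/\sigma>6.2$. Then $2^{\sigma D_\alpha(V_m)}<1+X/2$, whereas
$$2^{\sigma g(\alpha)}\ge2^{\sigma G_\alpha(2-2/\alpha)}=\left(1-\frac1\alpha\right)^\sigma\left(1+\frac{2\sigma}\alpha X\right)>\frac{1+\frac53X}{e}>1+\frac X2.$$

So (C) holds for small $\varepsilon$, and Lemma 10 gives $\pi(\alpha)\le g(\alpha)-\varepsilon$. ∎

## 5 Conclusion

Among deterministic merging rules that do not know $k$, the Huffman guarantee $g(\alpha)$ is optimal exactly at the orders $\alpha_2,\alpha_3,\dots$ and at $\alpha=\infty$. At every finite order, the best guarantee is at least $\gamma(\alpha)$. We proved that it equals $\gamma(\alpha)$ on $[1,2]$, at each $\alpha_j$, and for all sufficiently large $\alpha$. Equality at the remaining orders is left open. So is the exact constant for the entropic objective function, which lies between $0.0817$ and $0.0861$ bits.
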